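# Reliability Evaluation With Stochastic Simulation Models by Seed Replay: The Exact Cost Exponent in the Large Deviations Regime

Claude

*Autonomous unpublished manuscript*

Importance sampling for a stochastic simulation model biases the controllable input and leaves the simulator's internal randomness to crude Monte Carlo. We show that the internal randomness can also be importance sampled, without observing it or knowing its distribution, when it comes from independent streams whose seeds can be replayed separately. We work in a large deviations regime with a fixed number of streams, a continuous limiting response, and a regular failure threshold. There we determine the exact exponential growth rate of the number of runs needed to estimate the failure probability. Above this rate, a single unbiased method with no metamodel has vanishing relative error. Below it, no adaptive method is reliably accurate within a factor of two for all simulators with the given limit, even if the limit is known. For Gaussian noise and analytic or positively homogeneous responses, the exponent is the largest contribution of one stream to the rarity of failure. Methods that do not recombine seeds pay at least the sum of these contributions.

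KEY WORDS: Black box; Common random numbers; Importance sampling; Minimax lower bound; Rare event.

## 1. INTRODUCTION

A stochastic simulation model has two sources of randomness: an input that the analyst controls, and random numbers generated inside the simulator. In the wind turbine study of Choe, Byon, and Chen (2015), the input is a mean wind speed, and a run consumes over 8 million internal variables. Those authors give three reasons why importance sampling (IS) cannot be applied to such variables. Their joint density is unavailable, their dimension is too high, and the software may not expose them. Their stochastic importance sampling (SIS) therefore biases only the input. When failure also requires unusual internal randomness, SIS has to wait for it.

This study asks how much of that wait is unavoidable. An analyst who cannot see the internal variables can often reproduce them by reusing a seed. Simulation software commonly assigns separate streams to separate sources of noise (L'Ecuyer et al. 2002). The wind seed of one run can then be combined with the wave seed of another. This requires no density and no access to the variables, and it is indifferent to their dimension.

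We determine the power of this operation in a large deviations regime. The number of streams is fixed, and the output converges to an unknown continuous function of the input and of unobserved features of the seeds. Under a regularity condition on the failure threshold, we obtain three results.

First, we construct an unbiased method that sorts seeds into classes by their outputs and samples all combinations of classes. Its relative error vanishes whenever the exponent of its budget exceeds a constant $\theta$, for which we give a variational formula. The response need not be convex, monotone, or smooth, and it may have many failure modes.

Second, no method succeeds with a smaller exponent for all simulators having the same limit. This holds even for methods designed with full knowledge of the limit and of the noise distribution.

Third, we evaluate $\theta$ for Gaussian noise and analytic or homogeneous responses. If $K$ streams share the rarity of failure equally, the exponent is $K$ times smaller than any exponent attainable without recombination. For such responses to Brownian noise, it tends to zero as $K$ grows.

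Section 2 reviews earlier work. Section 3 presents the method and the theorems, and Section 4 treats benchmark methods. Sections 5 and 6 give examples and the Brownian application. Section 7 concludes. All proofs are in the supplementary materials at the end.

## 2. BACKGROUND AND LITERATURE REVIEW

Let the input $X$ have a known density $f$, and let $Y$ be the simulated load. The target is $p=P(Y>l)$. Crude Monte Carlo (CMC) needs on the order of $1/p$ runs. Write $s(x)=P(Y>l\mid X=x)$. With one run per input, Choe, Byon, and Chen (2015) show that the variance-optimal density is proportional to $f\sqrt{s}$. Their estimator SIS2 then has variance

$$\frac1n\Big\{\Big(\int f\sqrt{s}\Big)^2-p^2\Big\} \tag{1}$$

after $n$ runs. Chen and Choe (2019) attain (1) asymptotically with a learned metamodel. Ko and Byon (2022) compare exploration with replication, and Llorente et al. (2022) treat general noisy evaluations. All of these studies draw the internal randomness afresh in each run.

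Black-box IS has also been developed for models whose random vector can be set by the analyst and has a known density. Arief et al. (2021) exploit monotonicity of the failure set, and Deo and Murthy (2021) exploit asymptotic homogeneity. That access is what a stochastic simulation model denies. Splitting methods (Au and Beck 2001; Botev and Kroese 2012) can be run by redrawing one stream at a time. However, they follow intermediate load levels, which can lead away from the dominant failure mode (Breitung 2019).

Averaging over all combinations of independent samples is the classical multisample U-statistic (Lehmann 1951). It appears as separable Monte Carlo in reliability (Smarslok et al. 2010) and as the product-form estimator of Kuntz, Crucinio, and Johansen (2022). With $m$ seeds in each of $K$ streams, it needs $m^K$ runs unless the integrand has known structure. Our question is when an unknown simulator allows this average to be approximated cheaply, and when nothing does.

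We borrow several further ideas. As in Chatterjee and Diaconis (2018), we measure sample size by convergence in probability. Refining classes with counterexamples comes from automata learning (Angluin 1987; Rivest and Schapire 1993; Kearns and Vazirani 1994). The lower bound uses Le Cam's two-point method, with random labels modeled on the exponential mechanism of McSherry and Talwar (2007). To our knowledge, the optimal cost under seed replay has not been determined before.

## 3. METHODOLOGY

### 3.1 Simulation Model

Let $f$ be positive on a closed cube $\mathcal X\subset\mathbb R^d$. The simulator is a measurable map $G(x,\epsilon)\in\mathbb R^r$, whose first coordinate is $Y$. The other coordinates, if any, are further recorded outputs. We use the maximum norm on $\mathbb R^r$. The seeds $\epsilon=(\epsilon_1,\dots,\epsilon_K)$ are independent of one another and of $X$.

For each stream, the analyst has an unlimited supply of independent seeds, known only by their labels. A run takes an input and one label per stream, and returns $G$. A *method* chooses its runs adaptively, possibly at random, and reports an estimate $\hat P$.

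To describe rare failures, we let $f$, $G$, and the seed distributions depend on $\lambda=1,2,\dots$. The cube and $K,r,l$ stay fixed. A sequence $Z$ satisfies the large deviation principle (LDP) with rate $I\ge0$ if the sets $\{I\le c\}$ are compact and, for open $U$ and closed $F$,

$$\liminf \lambda^{-1}\log P(Z\in U)\ge-\inf_U I,\qquad \limsup \lambda^{-1}\log P(Z\in F)\le-\inf_F I .$$

**Assumption 1.** The seed $\epsilon_i$ determines a *feature* $Z_i$ in a fixed Polish space $\mathcal Z_i$. The sequences $X,Z_1,\dots,Z_K$ satisfy LDPs with rates $I_0,I_1,\dots,I_K$. Each seed also determines a uniform random variable independent of its feature.

The last condition says that the feature does not exhaust the seed. It is used only in the lower bound. A density $f$ that does not depend on $\lambda$ is allowed and has $I_0=0$. Write $Z=(Z_1,\dots,Z_K)$, $\mathcal Z=\prod_i\mathcal Z_i$, and $I(x,z)=I_0(x)+\sum_iI_i(z_i)$. Sums and maxima over $i$ run from $1$ to $K$.

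**Assumption 2.** There is a continuous $g:\mathcal X\times\mathcal Z\to\mathbb R^r$ such that, for every compact $H\subset\mathcal Z$,

$$\sup\{|G(x,\epsilon)-g(x,Z)|:x\in\mathcal X,\ Z\in H\}\to0 .$$

Given $g$, we call any such sequence of simulators *admissible*.

**Assumption 3.** The infima of $I$ over $\{g_1>l\}$ and $\{g_1\ge l\}$ have the same value $I^*\in(0,\infty)$. Moreover, $g_1=l$ on the set $D$ of minimizers of $I$ over $\{g_1\ge l\}$.

The compact set $D$ contains the most likely ways to fail. The assumptions give $p=e^{-\lambda(I^*+o(1))}$, so a budget of $e^{c\lambda}$ runs equals $p^{-c/I^*+o(1)}$. The feature spaces may be infinite dimensional, and the features are never observed.

### 3.2 Replay Importance Sampling

Given a budget of $n$ runs, set

$$J=\lceil\log n\rceil,\qquad m=\left\lfloor \frac{n}{(J+1)(J^{d+K}+K+1)}\right\rfloor ,$$

and suppose $m\ge1$. The procedure is as follows.

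**Step 1.** Divide $\mathcal X$ into $J^d$ equal subcubes. Draw a pool of $m$ seeds for each stream, and let each pool start as one *class*. Let $\pi_i$ be the uniform distribution on pool $i$, and put $\pi=f\times\pi_1\times\dots\times\pi_K$. A *cell* is a product $\Gamma=B\times C_1\times\dots\times C_K$ of a subcube and one class from each stream.

**Step 2.** In every cell, run $m$ independent draws from $\pi(\cdot\mid\Gamma)$. The *spread* is the largest distance between two outputs from the same cell. Let $(x,\epsilon)$ and $(x',\epsilon')$ attain it.

**Step 3.** At the input $x$, replace $\epsilon_1,\dots,\epsilon_K$ by $\epsilon_1',\dots,\epsilon_K'$ one at a time, running the simulator after each replacement. Find the stream $i$ and the output coordinate with the largest change. If this change is nonzero, hold $x$ and the other seeds as they stood at that replacement, and run every seed in the class of $\epsilon_i$. Split this class according to whether the coordinate exceeds the midpoint of its values before and after the replacement.

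**Step 4.** Carry out $J$ rounds of Steps 2 and 3. Retain the partition used in Step 2 of the round with the smallest spread.

**Step 5.** In every cell of the retained partition, run $m$ new independent draws from $\pi(\cdot\mid\Gamma)$. With loads $Y^\Gamma_1,\dots,Y_m^\Gamma$, report

$$\hat P_{\rm RIS}=\sum_\Gamma \pi(\Gamma)\,\frac1m\sum_{j=1}^m\mathbb I(Y_j^\Gamma>l). \tag{2}$$

We call this replay importance sampling (RIS). A cell made of rare classes receives as many runs as any other cell. Its weight is $f(B)=\int_Bf$ times a product of class frequencies, so counting replaces the unavailable likelihood ratio.

**Theorem 1.** The following hold for every simulator, without Assumptions 1–3.

(a) RIS uses at most $n$ runs, and (2) is unbiased.

(b) With $s_B=P(Y>l\mid X\in B)$,

$$\operatorname{var}[\hat P_{\rm RIS}]\le\frac2m\Big(\sum_Bf(B)\sqrt{s_B}\Big)^2 .$$

Up to a power of $\log n$, this is the leading term of (1) with $s$ averaged over subcubes. The next result shows that RIS can do much better.

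### 3.3 The Optimal Cost Exponent

A method can be held back in two ways. It may never draw a seed that failure requires, or it may draw such a seed and be unable to recognize it. The following definition captures both.

Let $\Phi=(\Phi_1,\dots,\Phi_K)$, where each $\Phi_i:\mathcal Z_i\to\mathbb R^{\mathbb N}$ is continuous. We regard $\Phi_i(Z_i)$ as what has been learned about a seed. Define

$$\bar I_i(a)=\min\{I_i(b):\Phi_i(b)=\Phi_i(a)\},\qquad \chi(z)=\sum_i\{I_i(z_i)-\bar I_i(z_i)\},$$

where $\chi$ is defined when all $I_i(z_i)$ are finite. Thus $\chi(z)$ is the exponent of the wait for $z$ when we combine seeds that look like its components. With $e^{c\lambda}$ runs, the features within reach are

$$V(\Phi,c)=\{z:\ \max_iI_i(z_i)<c,\ \ \chi(z)<c\}.$$

**Definition.** The map $\Phi$ is a *$c$-mask* if $g(\cdot,z)=g(\cdot,z')$ whenever $z,z'$ lie in the closure of $V(\Phi,c)$ and $\Phi(z)=\Phi(z')$. A $c$-mask is *hiding* if $z\notin V(\Phi,c)$ for some $(x,z)\in D$.

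A mask is a state of knowledge that no run within reach can improve. Put

$$\theta=\sup\{c>0:\text{a hiding }c\text{-mask exists}\},\qquad\sup\emptyset=0. \tag{3}$$

This number depends only on $g$, $l$, and the rates.

**Theorem 2.** Suppose Assumptions 1–3 hold, and let $n=\lfloor e^{c\lambda}\rfloor$ with $c>0$.

(a) If $c>\theta$, then $\hat P_{\rm RIS}/p\to1$ in probability for every admissible sequence of simulators.

(b) If $c<\theta$, there are two admissible sequences, with failure probabilities $p_0$ and $p_1$, such that every method using at most $n$ runs satisfies

$$P_0(p_0/2\le\hat P\le2p_0)+P_1(p_1/2\le\hat P\le2p_1)\le1+o(1).$$

The method in (b) may depend on $g$, on the seed distributions, and on the two candidates. RIS uses none of these, so knowing the limiting response does not lower the exponent. Also, the runs of RIS do not depend on $l$. One experiment serves every threshold and output coordinate for which Assumption 3 holds and $c>\theta$.

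### 3.4 Evaluating the Exponent

Define

$$\theta_{\max}=\sup_{(x,z)\in D}\max_iI_i(z_i),\qquad \theta_{\rm sum}=\sup_{(x,z)\in D}\sum_iI_i(z_i).$$

**Lemma 1.** $\theta_{\max}\le\theta\le\theta_{\rm sum}$.

The lower value is attained in two broad cases. Suppose that $Z_i=\lambda^{-1/2}W_i$, where $W_i$ is a centered Gaussian element of a separable Banach space. Then $I_i$ is half the squared Cameron–Martin norm, and it is infinite outside the Cameron–Martin space (Deuschel and Stroock 1989, sec. 3.4). Let $\mathcal H$ be the product of these spaces.

**Theorem 3.** Suppose Assumptions 1–3 hold with such Gaussian features. Then $\theta=\theta_{\max}$ under either of the following conditions.

(a) The load $g_1$ is a function of some coordinates $\tilde g$ of $g$, possibly of $g_1$ alone. For all $x\in\mathcal X$ and $u,v\in\mathcal H$, the map $t\mapsto\tilde g(x,u+tv)$ is real analytic on $\mathbb R$.

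(b) The load is $g_1(x,z)=\mu(x)+h(x,z)$, where $h(x,tz)=t^\alpha h(x,z)$ for some $\alpha>0$ and all $t>0$.

Condition (a) covers the maximum of a recorded time series whose entries are analytic in the noise. Condition (b) covers a location term plus the maximum of a centered Gaussian process, even when only the load is reported.

## 4. BENCHMARK METHODS

Say that a method *does not recombine seeds* if each run uses either $K$ new seeds or the entire seed vector of an earlier run. This class includes CMC, both SIS methods of Choe, Byon, and Chen (2015), their adaptive versions, and ordinary common random numbers.

**Corollary 1.** Under Assumptions 1–3, the conclusion of Theorem 2(b) holds for all $0<c<\theta_{\rm sum}$ among methods that do not recombine seeds.

Under the conditions of Theorem 3, recombination therefore replaces a sum over streams by a maximum. No improvement of the input density, the allocation, or the metamodel of $g$ can achieve this.

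## 5. EXAMPLES

*Linear response.* Let $l>0$, let $X$ be $N(0,1/\lambda)$ truncated to $[-l,l]$, and let each $Z_i$ be $N(0,1/\lambda)$. Take

$$Y=\sqrt{v_0}\,X+\sum_i\sqrt{v_i}\,Z_i,$$

where $v_0,\dots,v_K$ are positive and sum to one. Put $v=1-v_0$. Then $I^*=l^2/2$, and the single point of $D$ has $I_i(z_i)=v_iI^*$. Laplace's method gives

$$\int f\sqrt s=\exp\Big\{-\lambda\Big(\frac{l^2}{2(1+v)}+o(1)\Big)\Big\}.$$

Combining this with (1), Corollary 1, and Theorems 2 and 3 yields Table 1.

**Table 1.** Exponent $\gamma$ in the budget $p^{-\gamma+o(1)}$

| Method and criterion | $\gamma$ | $K=4$, $v_0=\dots=v_4=1/5$ |
|---|---|---|
| CMC, vanishing relative error | $1$ | $1$ |
| SIS2 with exact $s$, bounded relative variance | $2v/(1+v)$ | $8/9$ |
| Lower bound without recombination | $v$ | $4/5$ |
| RIS, and lower bound for all methods | $\max_{i\ge1}v_i$ | $1/5$ |

*Censored response.* Let $X$ be uniform, let $K=2$ with the same $Z_i$, and let $g(x,z)=\max(z_1+z_2,a)$, where $0\le a<l$. The failure event does not depend on $a$. Nevertheless, Section S4 shows that

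$$\theta/I^*=\max(1/2,\ a^2/l^2). \tag{4}$$

Every value in $[\theta_{\max},\theta_{\rm sum})$ occurs. The cost thus depends on what the simulator reveals in runs that do not fail, and no formula in terms of $D$ and the rates alone can replace (3).

## 6. APPLICATION TO SIMULATORS DRIVEN BY BROWNIAN NOISE

Consider a simulator whose limit $g$ is a continuous function of the input and of the path $\lambda^{-1/2}W$, where $W$ is Brownian motion on $[0,1]$. Divide $[0,1]$ into $K$ equal intervals, and generate the increments on each interval from a separate stream. This leaves $p$ unchanged. Let $\theta_K$ be the resulting exponent.

**Corollary 2.** Suppose Assumptions 1–3 hold and $g$ satisfies condition (a) or (b) of Theorem 3. Then $\theta_K\to0$ as $K\to\infty$. Hence, for every $\delta>0$, there is a fixed $K$ for which RIS has vanishing relative error with $p^{-\delta+o(1)}$ runs.

For these simulators, the ability to reseed finitely many time blocks makes the exponent arbitrarily small.

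## 7. SUMMARY

This study identifies the cost exponent of reliability evaluation with replayable seeds under Assumptions 1–3. One unbiased method attains it for every continuous limiting response. Internal randomness that cannot be observed or biased need not be paid for at the CMC rate.

The results have limits. Lemma 1 shows that $\theta<\theta_{\rm sum}$ requires at least two streams. The streams must be synchronized, so that a seed has the same feature in every run. The number of streams is fixed as $\lambda$ grows, and the overhead $n/m$ is of order $(\log n)^{d+K+1}$. We give no rate of convergence and make no claim about performance at moderate budgets beyond Theorem 1. Finite-sample versions of Theorem 2, and simulators with some noise that cannot be replayed, remain open.

## SUPPLEMENTARY MATERIALS

We use three standard facts about sequences satisfying the LDP on Polish spaces.

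- **(F1)** For every $M$, some compact set has complement of probability at most $e^{-M\lambda}$ for large $\lambda$. Independent sequences jointly satisfy the LDP with the sum of their rates (Lynch and Sethuraman 1987).
- **(F2)** If $\psi$ is bounded and continuous, then $Ee^{-\lambda\psi(Z)}=e^{-\lambda(\min(I+\psi)+o(1))}$. The laws reweighted by $e^{-\lambda\psi}$ satisfy the LDP with rate $I+\psi-\min(I+\psi)$ (den Hollander 2000, chap. III).
- **(F3)** If closed sets $F_k$ decrease to $F$, then $\inf_{F_k}I\uparrow\inf_FI$ (Dembo and Zeitouni 1998, Lemma 4.1.6).

For any $\delta>0$ and large $\lambda$, Assumption 2 places the failure event between $\{g_1>l+\delta\}$ and $\{g_1\ge l-\delta\}$, as long as $Z$ lies in a given compact set. Then (F1), (F3), and Assumption 3 give $p=e^{-\lambda(I^*+o(1))}$. Below, $F=\{(x,\epsilon):G_1(x,\epsilon)>l\}$.

### S1. Proofs of Theorem 1 and Lemma 1

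*Theorem 1.* Whenever Step 2 is run, each stream has at most $J$ classes, so there are at most $J^{d+K}$ cells. A round uses at most $J^{d+K}m+K+m$ runs, and Step 5 uses at most $J^{d+K}m$. The total is at most $n$.

Given Steps 1–4, the estimator has mean $\pi(F)$ and variance at most

$$\frac1m\sum_\Gamma\pi(\Gamma)\,\pi(F\cap\Gamma). \tag{5}$$

The quantity $\pi(F)$ does not depend on the partition. It is the average of $\varphi(\epsilon)=P(F\mid\epsilon)$ over all $m^K$ seed vectors from the pools, so its mean is $p$.

Since $\pi(\Gamma)\le f(B)$, the mean of (5) is at most $m^{-1}\sum_Bf(B)^2s_B$. Next, $\pi(F)$ is an average, over orderings of the pools, of means of $m$ independent copies of $\varphi$. Hence $\operatorname{var}[\pi(F)]\le E\varphi^2/m$. Minkowski's inequality, applied to $\varphi=\sum_Bf(B)P(F\mid X\in B,\epsilon)$, gives $(E\varphi^2)^{1/2}\le\sum_Bf(B)\sqrt{s_B}$. Adding the two variance terms proves (b). ∎

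*Lemma 1.* A Polish space admits a continuous injection into $\mathbb R^{\mathbb N}$. An injective $\Phi$ is a $c$-mask for every $c$, and it is hiding when $c<\theta_{\max}$. Conversely, every $V(\Phi,c)$ contains $\{z:\sum_iI_i(z_i)<c\}$, so no mask is hiding when $c>\theta_{\rm sum}$. ∎

### S2. Proof of Theorem 2(a)

We show that the pools are large enough, that the retained partitions give rise to a mask, and that Step 5 is therefore accurate.

Here $m=e^{\lambda(c+o(1))}$, and the numbers of rounds, classes, and cells are polynomially bounded in $\lambda$. By (F1), choose compact sets $H_i$ with $P(Z_i\notin H_i)\le e^{-\lambda(c+I^*+1)}$ for large $\lambda$. Put $H=\prod_iH_i$. We identify a set of features with the set of seeds having those features.

**Part 1: $\pi(F)/p\to1$ in probability.** By Lemma 1, $c>\theta_{\max}$. Choose $\delta>0$ with $(K+1)\delta<c-\theta_{\max}$. Every $(x,z)\in D$ has an open product neighborhood $U_0\times\dots\times U_K$ such that, for large $\lambda$,

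$$P(X\in U_0)\le e^{-\lambda(I_0(x)-\delta)},\qquad P(Z_i\in U_i)\le e^{-\lambda(I_i(z_i)-\delta)} .$$

Cover $D$ by finitely many of these neighborhoods, with union $O$. The infimum of $I$ on $\{g_1\ge l\}\setminus O$ exceeds $I^*$. By (F3) and Assumption 2, $P(F\setminus O)=o(p)$. Thus $\pi(F\setminus O)/p\to0$ in probability.

Split $F\cap O$ into finitely many disjoint sets $A$, each inside one of the neighborhoods. Then $\pi(A)$ is the average of $P(A\mid\epsilon)$ over the seed vectors from the pools. Vectors sharing no seed give independent terms. Pairs that share exactly the streams in a nonempty set $\mathcal K$ form a fraction at most $m^{-|\mathcal K|}$ of all pairs. Their covariance is at most

$$E\big[P(A\mid\epsilon_{\mathcal K})^2\big]\le p\,P(X\in U_0)\prod_{i\notin\mathcal K}P(Z_i\in U_i).$$

Consequently,

$$\frac{\operatorname{var}[\pi(A)]}{p^2}\le\sum_{\mathcal K\ne\emptyset}\exp\Big\{\lambda\Big(\sum_{i\in\mathcal K}(I_i(z_i)-c)+(K+1)\delta+o(1)\Big)\Big\}\to0 .$$

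This proves Part 1.

**Part 2: Almost sure properties.** Place the experiments for all $\lambda$ on one probability space. Fix a countable base of open sets in each $\mathcal Z_i$. The following hold almost surely.

- **(P1)** For large $\lambda$, all features in pool $i$ lie in $H_i$.
- **(P2)** For every basic $U$, $\limsup\lambda^{-1}\log\pi_i(U)\le-\inf_{\overline U}I_i$. If $\inf_UI_i<c$, then also $\liminf\lambda^{-1}\log\pi_i(U)\ge-\inf_UI_i$.
- **(P3)** Let $U$ be a product of basic sets. For large $\lambda$, in every round, each cell with $\pi(Z\in U\mid\Gamma)\ge\lambda/m$ receives a Step 2 run with features in $U$.

All three follow from the Borel–Cantelli lemma. Property (P1) fails with probability at most $Ke^{-\lambda}$. For (P2), put $q=P(Z_i\in U)$. Markov's inequality gives $P(\pi_i(U)>\lambda^2q)\le\lambda^{-2}$. Chebyshev's inequality gives $P(\pi_i(U)<q/2)\le4/(mq)$, which is summable when $\inf_UI_i<c$. In (P3), each cell misses $U$ with conditional probability at most $e^{-\lambda}$.

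In Parts 3–5 we fix an outcome satisfying (P1)–(P3).

**Part 3: The retained spread tends to zero.** Fix $\eta>0$. The function $g$ is uniformly continuous on $\mathcal X\times H$. We can therefore partition each $H_i$ into at most $M$ pieces, with $M$ independent of $\lambda$, so that the following hold for pool seeds and large $\lambda$. Replacing one seed by another from the same piece changes $G$ by less than $\eta/(4K)$. Moving the input within a subcube changes $G$ by at most $\eta/2$.

Suppose a round has spread above $\eta$. Then $|G(x,\epsilon)-G(x,\epsilon')|>\eta/2$, so the change selected in Step 3 exceeds $\eta/(2K)$. In the resulting split, all class members in the piece of $\epsilon_i$ go with $\epsilon_i$, and all those in the piece of $\epsilon_i'$ go with $\epsilon_i'$. Each new class therefore meets fewer pieces than its parent.

If all $J$ rounds had spread above $\eta$, the tree of splits in each stream would have depth below $M$. This would force $J\le K2^M$, which fails for large $\lambda$.

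From now on, classes and cells belong to the retained partition. They depend on $\lambda$, which we suppress. We record a consequence that is valid along any subsequence.

**(∗)** *Let $C_1,\dots,C_K$ be classes and let $z,z'\in\mathcal Z$. Suppose that $\prod_i\pi_i(U_i\mid C_i)\ge\lambda/m$ eventually, for every product neighborhood $U$ of $z$ and every product neighborhood $U$ of $z'$. Then $g(\cdot,z)=g(\cdot,z')$.*

Indeed, fix $x$ and combine the classes with the subcube containing $x$. By (P3), in the retained round this cell received runs in any prescribed neighborhoods of $(x,z)$ and $(x,z')$, once $\lambda$ is large. Their outputs differ by at most the spread. Assumption 2 and the continuity of $g$ give the claim.

**Part 4: Construction of a mask.** Start from any subsequence. Pass to a further subsequence along which

$$\nu_i(U)=\lim\max_C\pi_i(U\mid C)$$

exists for every $i$ and every basic $U$, where $C$ ranges over the classes of stream $i$. Define the compact set

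$$S_i=\{b\in H_i:\nu_i(U)>0\text{ for every basic }U\ni b\}.$$

We need two notions for a sequence of classes $C$ in stream $i$.

A point $b$ is a *bulk point* of $C$ if $\liminf\pi_i(U\mid C)>0$ for every neighborhood $U$ of $b$. Bulk points lie in $S_i$. Every sequence of classes has a subsequence with a bulk point: take a weak limit of the feature distributions on the compact set $H_i$, and a point in its support. In particular, $S_i\neq\emptyset$.

The sequence $C$ *carries* $a$ if $\liminf\lambda^{-1}\log\pi_i(C\cap U)\ge-I_i(a)$ for every neighborhood $U$ of $a$. If $I_i(a)<c$, some sequence carries $a$. For a fixed basic $U\ni a$, the class with the most mass in $U$ satisfies the inequality, by (P2) and the polynomial bound on the number of classes. Now let $U$ shrink to $a$ sufficiently slowly.

Let $\Phi_i(a)$ list the values $g(x,a,v_{-i})$, with $a$ in position $i$, as $(x,v_{-i})$ ranges over a countable dense subset of $\mathcal X\times\prod_{j\ne i}S_j$. This map is continuous. If $\Phi_i(a)=\Phi_i(b)$, then by continuity the values agree on that whole set.

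*Claim.* Suppose that $I_i(a)<c$ and that, along some further subsequence, $C$ carries $a$ and has bulk point $b$. Then, along that subsequence,

$$\Phi_i(a)=\Phi_i(b),\qquad\limsup\lambda^{-1}\log\pi_i(C)\le-\bar I_i(a). \tag{6}$$

To prove this, fix $v_j\in S_j$ for $j\ne i$. Using the definition of $S_j$ and slowly shrinking neighborhoods, choose classes $C_j$ such that $\pi_j(U\mid C_j)\ge1/\lambda$ eventually, for every neighborhood $U$ of $v_j$. For a neighborhood $U$ of $a$,

$$\pi_i(U\mid C)\ge\pi_i(C\cap U)\ge e^{-\lambda(I_i(a)+o(1))}.$$

Since $I_i(a)<c$, statement (∗) applies to $(a,v_{-i})$ and $(b,v_{-i})$. Hence $\Phi_i(a)=\Phi_i(b)$. Also, $\pi_i(C)=O(\pi_i(U))$ for every neighborhood $U$ of $b$. By (P2) and lower semicontinuity, the limit superior in (6) is at most $-I_i(b)\le-\bar I_i(a)$. This proves the claim.

We now check that $\Phi$ is a $c$-mask. Let $z\in V(\Phi,c)$. Choose classes $C_i$ carrying $z_i$, and a subsequence on which they have bulk points $b_i$. By (6), $\Phi(b)=\Phi(z)$, and every product neighborhood $U$ of $z$ satisfies

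$$\prod_i\pi_i(U_i\mid C_i)\ge e^{-\lambda(\chi(z)+o(1))}.$$

Since $\chi(z)<c$, statement (∗) gives $g(\cdot,z)=g(\cdot,b)$.

Thus every $z\in V(\Phi,c)$ has a representative $b\in S=\prod_iS_i$ with the same $\Phi$ and the same $g$. Because $S$ is compact, this extends to the closure of $V(\Phi,c)$. Finally, let $b,b'\in S$ have $\Phi(b)=\Phi(b')$. Changing $b$ into $b'$ one coordinate at a time stays inside $S$, and by the definition of $\Phi$ no step changes $g$. So $\Phi$ is a $c$-mask. As $c>\theta$, it is not hiding:

$$z\in V(\Phi,c)\quad\text{for every }(x,z)\in D. \tag{7}$$

**Part 5: Heavy cells contain a negligible share of failures.** Call a cell *heavy* if $\pi(\Gamma)>pm/\lambda$. We show that

$$\sum_{\Gamma\text{ heavy}}\pi(F\cap\Gamma)=o(p). \tag{8}$$

Otherwise, along a subsequence, there are heavy cells $\Gamma=B\times\prod_iC_i$ with $\pi(F\cap\Gamma)\ge e^{-\lambda(I^*+o(1))}$. Apply Part 4 to this subsequence.

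Cover $\mathcal X\times H$ by $e^{o(\lambda)}$ balls whose radii tend to zero sufficiently slowly. Select the ball with the most mass from $F\cap\Gamma$. Pass to a subsequence along which its center converges, say to $(x,z)$. For every product neighborhood $U$ of $(x,z)$,

$$e^{-\lambda(I^*+o(1))}\le\pi(F\cap\Gamma\cap U)\le f(B\cap U_0)\prod_i\pi_i(C_i\cap U_i). \tag{9}$$

Every neighborhood eventually contains failures, so $g_1(x,z)\ge l$. Shrinking $U$ in (9), and using (P2) and the LDP for $X$, gives $I(x,z)\le I^*$. Hence $(x,z)\in D$.

Now fix $U_i$ and shrink the other factors in (9). This shows that $C_i$ carries $z_i$. Moreover, $B$ eventually meets every neighborhood of $x$ and its diameter tends to zero, so $f(B)\le e^{-\lambda(I_0(x)-o(1))}$. Pass to a subsequence on which each $C_i$ has a bulk point. By (7), the claim (6) applies, and

$$\pi(\Gamma)\le\exp\Big\{-\lambda\Big(I_0(x)+\sum_i\bar I_i(z_i)-o(1)\Big)\Big\}=e^{-\lambda(I^*-\chi(z)-o(1))}.$$

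By (7) again, $\chi(z)<c$. This contradicts $\pi(\Gamma)>pm/\lambda=e^{-\lambda(I^*-c+o(1))}$, and (8) follows.

**Part 6: Conclusion.** Split $\hat P_{\rm RIS}-\pi(F)$ between the heavy cells and the others. Given Steps 1–4, the heavy part has mean absolute value at most twice the sum in (8). This is $o(p)$ almost surely. As in (5), the other part has conditional mean zero and conditional variance at most $p\,\pi(F)/\lambda$. Its variance is therefore at most $p^2/\lambda$. Together with Part 1, this gives $\hat P_{\rm RIS}/p\to1$ in probability. ∎

### S3. Proof of Theorem 2(b)

Choose $c_2>c$ for which a hiding $c_2$-mask $\Phi$ exists, and fix $c_1\in(c,c_2)$. Put $V=V(\Phi,c_2)$, and take $(x^*,z^*)\in D$ with $z^*\notin V$. Fix $\eta>0$. We construct two simulators within $3\eta$ of $g$ whose outputs, with high probability, reveal only a finite tag attached to each seed.

**Part 1: Tags.** Apply a continuous strictly increasing map into $[0,1]$ to each coordinate of $\Phi_i$. This does not change its fibers, so we may assume that $\Phi_i$ takes values in the compact metric space $([0,1]^{\mathbb N},\rho)$.

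The closure of $V$ is compact. By the mask property, there is therefore $\delta>0$ such that, for $z,z'\in\overline V$,

$$\max_i\rho(\Phi_i(z_i),\Phi_i(z_i'))\le4\delta\ \Longrightarrow\ \sup_x|g(x,z)-g(x,z')|<\eta. \tag{10}$$

Let $\mathcal T$ be a finite $\delta$-net of $[0,1]^{\mathbb N}$. For $\tau\in\mathcal T$, put

$$\psi_{i,\tau}(a)=\frac{2c_1}{\delta}\big(\rho(\Phi_i(a),\tau)-\delta\big)_+,\qquad u_i(\tau)=\min(I_i+\psi_{i,\tau}).$$

Use the uniform variable in Assumption 1 to give each seed a tag $T_i\in\mathcal T$, with $P(T_i=\tau\mid Z_i=a)$ proportional to $e^{-\lambda\psi_{i,\tau}(a)}$. The normalizing sum lies between $1$ and $|\mathcal T|$, so it does not affect exponential rates.

By (F1) and (F2), $P(T_i=\tau)=e^{-\lambda(u_i(\tau)+o(1))}$. Given the tag vector $T=t$, the feature vector satisfies the LDP with rate

$$I^t(z)=\sum_i\{I_i(z_i)+\psi_{i,t_i}(z_i)-u_i(t_i)\}.$$

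Each summand is nonnegative. Since $\psi_{i,\tau}(a)$ depends only on $\Phi_i(a)$, we have $u_i(t_i)\le\bar I_i(z_i)+\psi_{i,t_i}(z_i)$. Hence, wherever $\chi$ is defined,

$$I^t(z)\ge\chi(z). \tag{11}$$

**Part 2: The tags nearly determine the response.** For each $t$, choose $z^t$ with $I^t(z^t)=0$, and define the closed set

$$Q_t=\{z:\sup_x|g(x,z)-g(x,z^t)|\ge\eta\}.$$

Call $t$ *common* if $u_i(t_i)\le c_1$ for all $i$. Put $L=\prod_i\{I_i\le c_1\}$.

Suppose that $t$ is common, $z\in L$, and $I^t(z)\le c_1$. Then $z\in V$ by (11). Also $\psi_{i,t_i}(z_i)\le2c_1$, so $\rho(\Phi_i(z_i),t_i)\le2\delta$ for every $i$. The point $z^t$ satisfies the same conditions. By (10), $z\notin Q_t$.

For common $t$, the compact set $Q_t\cap\{I^t\le c_1\}$ is therefore disjoint from $L$. There are finitely many tags, so we can choose closed neighborhoods $N_i$ of $\{I_i\le c_1\}$, with product $N$, such that

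$$I^t>c_1\ \text{ on }\ Q_t\cap N\quad\text{for every common }t. \tag{12}$$

Choose $t^*$ with $\psi_{i,t_i^*}(z_i^*)=0$ for all $i$. Since $z^*\notin V$, either $z^*\notin L$, or $\chi(z^*)\ge c_2$. In the first case, shrink $N$ so that $z^*\notin N$. In the second, $I^{t^*}(z^*)\ge c_2$ by (11). In both cases, $(x^*,z^*)$ has an open neighborhood $U_0\times U$ on which $g_1>l-\eta$ and for which

$$I^{t^*}>c_1\ \text{ on }\ \overline U\cap N. \tag{13}$$

**Part 3: The two simulators.** Let $\mathbf e_1$ be the first unit vector of $\mathbb R^r$, and put $\bar G(x,t)=g(x,z^t)-2\eta\mathbf e_1$. Define

$$G^0(x,\epsilon)=\begin{cases}\bar G(x,T),&Z\notin Q_T,\\ g(x,Z)-2\eta\mathbf e_1,&Z\in Q_T,\end{cases}$$

$$G^1(x,\epsilon)=\begin{cases}g(x,Z)+\eta\mathbf e_1,&x\in U_0,\ Z\in U,\ T=t^*,\\ G^0(x,\epsilon),&\text{otherwise.}\end{cases}$$

Both are uniformly within $3\eta$ of $g(x,Z)$.

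Since $G^0_1\le g_1-\eta$, we have $p_0\le P(g_1\ge l+\eta)$. The infimum of $I$ on this closed set exceeds $I^*$. Otherwise it would be attained at a point of $D$ with $g_1>l$, contrary to Assumption 3.

On the other hand, $G^1$ fails throughout its first case. By (F2) and the choice of $t^*$,

$$p_1\ge P(X\in U_0,\ Z\in U,\ T=t^*)\ge e^{-\lambda(I^*+o(1))}.$$

Hence $p_1>4p_0$ for large $\lambda$.

**Part 4: The simulators cannot be distinguished.** Take any method with at most $n$ runs. After relabeling seeds in order of first use, we may assume that it uses only the first $n$ seeds of each stream.

Run the method against $\bar G(x,T)$. Its choices then depend only on the tags and on its own randomization. Conditionally on these, the features are independent, and each has its conditional law given its own tag. Consider three events.

1. One of the $Kn$ seeds has $u_i(T_i)>c_1$ or $Z_i\notin N_i$.
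2. Some run has a common tag vector $t$ and features in $Q_t\cap N$.
3. Some run has tag vector $t^*$ and features in $\overline U\cap N$.

Each event has probability at most $n\,e^{-\lambda(c_1-o(1))}$, uniformly over methods. For the first, use the tag probabilities and the fact that the closure of the complement of $N_i$ misses $\{I_i\le c_1\}$. For the other two, apply (12), (13), and the conditional LDP to each run. Since $c_1>c$, all three probabilities tend to zero.

Outside these events, $G^0$, $G^1$, and $\bar G$ agree on every run that was made. By induction over the runs, the method makes the same choices and reports the same estimate under $G^0$ and $G^1$.

For $\eta=1/k$, we can therefore choose $\lambda_k$, increasing in $k$, beyond which $p_1>4p_0$ and the two estimates differ with probability at most $1/k$. Use the $k$th pair of simulators for $\lambda_k\le\lambda<\lambda_{k+1}$. Both resulting sequences are admissible. The intervals $[p_0/2,2p_0]$ and $[p_1/2,2p_1]$ are disjoint, so the two success probabilities sum to at most $1+o(1)$. ∎

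### S4. Proofs of Theorem 3, Equation (4), and the Corollaries

*Theorem 3.* Let $c>\theta_{\max}$, let $\Phi$ be a $c$-mask, and let $(x,z)\in D$. Write $V=V(\Phi,c)$. By Lemma 1, it suffices to show that $z\in V$.

(a) Fix $i$, and let $b$ attain $\bar I_i(z_i)$. For small $|t|$, the points $(z_i,tz_{-i})$ and $(b,tz_{-i})$ have $\sum_jI_j<c$, so both lie in $V$. They have the same $\Phi$, and therefore

$$\tilde g(x,z_i,tz_{-i})=\tilde g(x,b,tz_{-i}).$$

By analyticity, this identity holds at $t=1$. Thus $g_1(x,b,z_{-i})=l$, and the minimality of $(x,z)$ gives $I_i(b)\ge I_i(z_i)$. This holds for every $i$, so $\chi(z)=0$ and $z\in V$.

(b) For $0<t\le1$, we have

$$g_1(x,b)=g_1(x,tz)\ \Longrightarrow\ \sum_iI_i(b_i)\ge\sum_iI_i(tz_i). \tag{14}$$

Indeed, homogeneity gives $g_1(x,b/t)=l$. The conclusion follows from the minimality of $(x,z)$ and the quadratic scaling of the rates. At $t=0$, (14) is trivial.

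Suppose that $tz\in\overline V$, and let $b_i$ attain $\bar I_i(tz_i)$. Then $b\in V$ and $\Phi(b)=\Phi(tz)$. The mask property and (14) give $\chi(tz)=0$. Since $\max_iI_i(tz_i)<c$ for all $t\in[0,1]$, it follows that

$$\{t\in[0,1]:tz\in\overline V\}=\{t\in[0,1]:\chi(tz)<c\}.$$

The left side is closed. Each $\bar I_i$ is lower semicontinuous, because $\Phi_i$ is continuous and $I_i$ has compact level sets. Hence $t\mapsto\chi(tz)$ is upper semicontinuous, and the right side is relatively open. The set contains $0$, so it is all of $[0,1]$. Thus $z\in V$. ∎

*Equation (4).* Here $I^*=l^2/4$, every point of $D$ has $z=(l/2,l/2)$, and $\theta_{\max}=l^2/8$.

If $a>0$, take $\Phi$ constant and $c=a^2/4$. The closure of $V(\Phi,c)$ is the disk $z_1^2+z_2^2\le a^2/2$, on which $g=a$. So $\Phi$ is a hiding mask, and $\theta\ge\max(l^2/8,a^2/4)$.

If $c$ exceeds this maximum, choose $t_0\in(a/l,1)$ with $t_0^2l^2/4<c$. Then $t_0z\in V(\Phi,c)$ for every $\Phi$. Also (14) holds on $[t_0,1]$, because $g(x,b)=tl>a$ forces $b_1+b_2=tl$. The preceding connectedness argument, applied on $[t_0,1]$, shows that no $c$-mask is hiding. ∎

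*Corollary 1.* Regard the whole seed vector as one seed. By (F1), its feature $Z$ has rate $\sum_iI_i$. A method that does not recombine seeds is a method for this one-stream model, which has the same admissible sequences. By Lemma 1 with $K=1$, the exponent of that model is $\theta_{\rm sum}$. Apply Theorem 2(b). ∎

*Corollary 2.* View $D$ as a compact subset of $\mathcal X\times C[0,1]$, which does not depend on $K$. By Theorem 3,

$$\theta_K=\sup_{(x,z)\in D}\max_i\frac12\int_{(i-1)/K}^{i/K}\dot z(t)^2\,dt .$$

On $D$, the lower semicontinuous functions $I_0(x)$ and $\frac12\int_0^1\dot z^2$ have constant sum, so both are continuous there. Along a convergent sequence in $D$, the derivatives are bounded in $L^2$ and hence converge weakly. Their norms also converge, so they converge strongly. Thus $\{\dot z:(x,z)\in D\}$ is compact in $L^2$, and the functions $\dot z^2$ are uniformly integrable. This gives $\theta_K\to0$. Finally, choose $K$ with $\theta_K<\delta I^*$, and apply Theorem 2(a) with $c=\delta I^*$. ∎
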